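# Gathering a crowd to hide in: The privacy cost of coordination in databases with endogenous participation

Claude

*Autonomous unpublished manuscript*

In the participation game of Ghosh and Ligett, an analyst commits to noise of scale $1/\varepsilon$, and each of the $n$ agents who join receives privacy $\varepsilon/n$. When $N$ agents draw privacy requirements independently from a known, continuous, bounded distribution, a good equilibrium exists for $\varepsilon$ up to about $RN$, where $R$ depends on the distribution. The empty database, however, is also an equilibrium once $\varepsilon$ exceeds a constant. We ask how much the analyst must reveal about who is joining in order to remove the bad equilibria.

We give two sharp answers for large populations. If forward-looking agents arrive in sequence and see an exact public count, the equilibrium is unique, and participation is linear whenever $\varepsilon/(RN)$ stays below a universal constant $\kappa\approx0.449$. No larger constant works for all distributions. Alternatively, suppose the analyst sends individual messages in a secret random order, may stop inviting agents, and cancels the computation in advance with an arbitrarily small probability. Then for $\varepsilon=cN$ with any fixed $0<c<R$, he can obtain linear participation, with probability close to one, in every symmetric equilibrium. The messages can be made $O(\log\log N/N)$-differentially private in the participation decisions, and this order is optimal.

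## 1. INTRODUCTION

A person deciding whether to contribute to a statistic has reason to care how many others will contribute, since the same noise hides her better in a larger crowd. Ghosh and Ligett [2013] turned this observation into a game. An analyst announces a noisy mean, and each individual joins if the privacy she expects meets her requirement.

Their analysis leaves a wide gap between what the analyst can hope for and what he can count on. If the population coordinates well, noise of order $1/N$ attracts a constant fraction of it. But with bounded requirements, the equilibrium in which nobody joins disappears only when the noise is of constant order, however large the population.

The obvious remedy is to tell agents something about the decisions of others. This remedy has its own privacy cost, since the decision to join a study can be as sensitive as the data contributed to it. *How much must a crowd reveal about its members in order to be sure of forming?*

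**Our contributions.** We call $\varepsilon$ the *precision*. Let $q(r)$ be the probability that an agent accepts privacy level $r$, and let $R=\max_r rq(r)$. The simultaneous game can sustain participation up to precision about $RN$, and none of the disclosure schemes we consider succeeds reliably beyond that (Proposition 3.1).

We first study an exact public counter. Ghosh and Ligett [2013, §4.2] observed that a counter attracts nobody at high precision if agents ignore later arrivals. We show that forward-looking agents behave very differently. The unique equilibrium has linear participation up to precision $(\kappa-o(1))RN$, for a constant $\kappa$ defined by a differential equation (Theorem 3.3). This constant is the best possible over all distributions (Theorem 3.4).

We then study feedback that is itself $\eta$-differentially private. The analyst approaches agents in a secret random order, sends each a message that only she sees, and may stop inviting agents. With an arbitrarily small probability, decided before anyone acts, he cancels the computation. Our main result identifies

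$$\eta=\Theta\!\left(\frac{\log\log N}{N}\right)$$

as the privacy cost of coordination at precision $cN$, for every fixed $0<c<R$. A sufficiently large multiple of this quantity gives linear participation, with probability close to one, in every symmetric equilibrium (Theorem 3.6). With a sufficiently small multiple, every protocol has an equilibrium in which $o(N)$ agents contribute in expectation (Theorem 3.5). In particular, for some distributions, almost perfectly private feedback succeeds at precisions where the exact counter attracts nobody.

The protocol cannot afford enough measurements to scan for the place where the agents' strategy breaks down. Instead, it arranges for the agents' own equilibrium behavior to spell out that place in binary, and reads off the digits.

### 1.1. Related work

The model is that of Ghosh and Ligett [2013], who list information sharing and equilibrium selection among their further directions. Recently, Bassily et al. [2026] studied data-sharing coalitions with endogenous privacy levels and compared the *best* stable coalition with the optimum. Our concern is the worst equilibrium.

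It is well known that sequential moves can remove coordination failures [Farrell and Saloner 1985; Paes Leme et al. 2012]. Closest to our analysis of the counter is the crowdfunding model of Alaei et al. [2016]. Their backers anticipate later pledges, and the probability of reaching a fixed goal is shown to be bimodal. Our game has no goal and no refund, and the cost of a stall depends on where it occurs. This dependence produces the equation for $\kappa$. Lemma 3.2 adapts the classical Cramér–Lundberg ruin argument [Asmussen and Albrecher 2010].

Blum et al. [2015] study differentially private counters in sequential games, including cost sharing, under greedy or undominated play. Private mediators [Kearns et al. 2014; Cummings et al. 2015] make a desired behavior *an* approximate equilibrium. We seek a guarantee for all symmetric equilibria, and determine the order of the privacy parameter it needs.

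We borrow several ideas from information design. Contagion from a rare state in which one action is dominant goes back to Rubinstein [1989] and Kajii and Morris [1997]. Secret ranks appear in Halac et al. [2021]. Ui [2001] and Morris et al. [2024] show that potential maximization limits what static information can enforce, and our lower bound combines that idea with group privacy. The closest positive result is that of Koh et al. [2024], who uniquely implement the largest equilibrium using dynamic public information. Their players revise their actions repeatedly and past play is observed exactly. Our agents act once, and the analyst may use their actions only through a private channel.

## 2. MODEL

There are $N$ agents, whose privacy requirements $r_i$ are drawn independently from a commonly known continuous distribution $F$ on a bounded interval $[0,r_{\max}]$. Each agent observes only her own requirement. Write $q(r)=1-F(r)$ and $R=\max_r rq(r)$.

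The analyst will release the mean of the participants' data, which lie in $[0,1]$, plus $\mathrm{Laplace}(1/\varepsilon)$ noise. If $n$ agents join, each has privacy *loss* $\varepsilon/n$. Agent $i$ joins if and only if her expected loss from joining is at most $r_i$. As in the original game, requirements are met in expectation and not in every realization.

With simultaneous moves, an interior threshold $r$ is an equilibrium exactly when $\varepsilon=Nrq(r)/(1-F(r)^N)$ [Ghosh and Ligett 2013, Theorem 3.3]. So $Nrq(r)$ is, asymptotically, the precision at which a fraction $q(r)$ can be recruited. It serves as our benchmark. For $\varepsilon\ge r_{\max}$, it is also an equilibrium for nobody to join.

### 2.1. A public counter

Agents arrive in a known order, decide once, and see how many have already joined. Let $V(k,t)$ be the expected loss of an agent who joins as participant number $k$ with $t$ agents still to come. She joins if and only if $r_i\ge V(k,t)$. Since $V(k,0)=\varepsilon/k$, and $V(k,t)$ is determined by the behavior of later agents, backward induction gives a unique equilibrium.

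### 2.2. Private feedback

The analyst commits to a *protocol* and approaches the agents in a uniformly random secret order. The agent in position $j$ receives a message $s_j$ from a finite set $S$ and makes a decision $a_j\in\{0,1\}$. She may instead be left uninvited, in which case $s_j=\bot$ and $a_j=0$. The message depends on the analyst's coins and on $a_1,\dots,a_{j-1}$. An agent sees her own message, but neither her position nor anyone else's message.

The analyst's initial coins include a hidden bit $W$. If $W=1$, the computation is *cancelled*: the data are discarded and all losses are zero. Neither $W$ nor the noise depends on turnout, so agents are not insured against low participation.

*Definition 2.1.* Let $P(w,\mathbf s\mid\mathbf a)$ be the probability that $W=w$ and the message sequence is $\mathbf s$ when the protocol is fed the decisions $\mathbf a\in\{0,1\}^N$. The protocol is *$\eta$-private* if $P(w,\mathbf s\mid\mathbf a)\le e^\eta P(w,\mathbf s\mid\mathbf a')$ whenever $\mathbf a$ and $\mathbf a'$ differ in one coordinate.

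A symmetric strategy determines the probability $\rho(s)$ that a recipient of $s$ joins, with $\rho(\bot)=0$. The resulting law of play is

$$P(w,\mathbf s\mid\mathbf a)\prod_j\rho(s_j)^{a_j}(1-\rho(s_j))^{1-a_j}.\tag{1}$$

Let $\mathbb E_{\rho,j}$ denote expectation when the agent in position $j$ is made to join if invited, and let $n_{-j}$ count the other participants. The expected loss from joining after message $s$ is

$$\ell_\rho(s)=\frac{\sum_j\mathbb E_{\rho,j}[\mathbf 1\{s_j=s\}L_j]}{\sum_j\Pr_\rho[s_j=s]},\qquad L_j=\frac{(1-W)\varepsilon}{1+n_{-j}}.\tag{2}$$

We discard messages that are never sent. By privacy, the remaining denominators are positive for every $\rho$. Like Ghosh and Ligett, we consider *symmetric equilibria*, which here are the solutions of $\rho(s)=q(\ell_\rho(s))$ for all $s\in S$. One exists by Brouwer's theorem.

*Remark.* Some chance of cancellation is necessary. If $W=0$ always and $\varepsilon\ge r_{\max}$, then $\rho\equiv0$ is an equilibrium for every finite $\eta$. This resembles the observation of Bagwell [1995] that noisy observation can destroy a first mover's influence.

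## 3. EQUILIBRIUM ANALYSIS

We begin with a limit that no form of feedback can overcome.

PROPOSITION 3.1. *In any equilibrium of either model, the probability that the computation runs on a nonempty database is at most $RN/\varepsilon$.*

PROOF. An agent whose information gives her expected loss $\ell$ from joining does so with probability $q(\ell)$. Her expected realized loss is therefore $\ell q(\ell)\le R$. Whenever the computation runs on a nonempty database, the realized losses sum to $\varepsilon$. Now take expectations. □

### 3.1. A constant for the public counter

Define $\varphi(f)=\ln(1/f)/(1-f)$, with $\varphi(1)=1$. This is a smooth decreasing bijection from $(0,1]$ to $[1,\infty)$. For $h>0$, let $T_h$ solve

$$T_h'(y)=\varphi(f_h(y)),\qquad f_h(y)=(1-y)\Big(1-\frac{y}{T_h(y)}\Big),\qquad T_h(0)=h.\tag{3}$$

Since $T_h'\ge1$, we have $T_h(y)\ge y+h$, and so $f_h(y)\ge(1-y)h/(1+h)$. Hence the solution exists on $[0,1)$. It has a finite limit $T_h(1)$, because $\varphi$ is integrable. The right side of the differential equation is nonincreasing in $T_h$, so $|T_h-T_{h'}|\le|h-h'|$. We may therefore define

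$$\kappa=\Big(\lim_{h\downarrow0}T_h(1)\Big)^{-1}.$$

As $f_h(y)\le1-y$, we have $1/\kappa\ge\int_0^1\varphi>1$. Numerical integration gives $\kappa\approx0.449$; no proof below uses this value.

To interpret (3), suppose that $m$ participants suffice to satisfy a willing agent, that $(1-y)m$ have joined, and that $Tm$ more willing agents are expected. If recruitment stalls almost at once with probability $f$, and otherwise continues to the end, then the expectation of $m/n$ is about

$$\Gamma(y,T,f)=\frac{f}{1-y}+\frac{1-f}{1-y+T}.$$

This function is strictly increasing in $f$ for $T>0$ and strictly decreasing in $T$ for $f<1$. Substitution gives

$$\Gamma(y,T_h(y),f_h(y))=1.\tag{4}$$

So $f_h$ is the risk of a stall that leaves an agent indifferent. The next lemma shows that $\varphi$ converts this risk into the time that must be allowed for each arrival.

LEMMA 3.2. *Let $G_1,G_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with parameter $q$, and let $S_j=q(G_1+\dots+G_j)$.*

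(1) *For $0<\lambda<1$, $\mathbb E e^{\lambda S_j}\le(1-\lambda)^{-j}$.*

(2) *For $d>1$, $\Pr[\exists j:S_j>jd]\le\varphi^{-1}(d)$.*

(3) *For every compact interval $I\subset(1,\infty)$ and $\xi>0$, there are $J$ and $q\in(0,1)$ such that $\Pr[\exists j\le J:S_j>jd]\ge\varphi^{-1}(d)-\xi$ for all $d\in I$.*

PROOF. The first part follows from $\mathbb Ee^{\lambda qG_1}=q/(e^{-\lambda q}-1+q)\le1/(1-\lambda)$.

The second part is trivial for $q=1$. Otherwise, put $f=\varphi^{-1}(d)$ and $z=(1-q)/(1-qf)$. Summing a geometric series gives $\mathbb Ez^{-(G_1-1)}=1/f$. By Jensen's inequality,

$$\frac1q\ln\frac1z=\int_f^1\frac{dx}{1-qx}\ge\frac{1-f}{1-q(1+f)/2}.$$

The inequality $\ln(1/f)\ge2(1-f)/(1+f)$ says that $d(1+f)/2\ge1$, and so $d-q\ge d(1-q(1+f)/2)$. Multiplying the two bounds gives

$$(d/q-1)\ln(1/z)\ge d(1-f)=\ln(1/f).$$

Hence $M_j=z^{-(S_j-jd)/q}$ is a nonnegative supermartingale with $M_0=1$. Consider the first $j$ with $S_j>jd$. By memorylessness, the overshoot $(S_j-jd)/q$ stochastically dominates $G_1-1$, so the conditional expectation of $M_j$ is at least $1/f$. Optional stopping now bounds the crossing probability by $f$.

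For the third part, first replace the variables $qG_i$ by standard exponentials. Then $e^{(1-f)(S_j-jd)}$ is a martingale. It is at most $1$ before a crossing and tends to $0$ if there is none. At a crossing the overshoot is a standard exponential, so the martingale has conditional expectation exactly $1/f$. The crossing probability is therefore exactly $f$.

Since $qG_i$ converges in law to a standard exponential as $q\to0$, the claim for any finite set of values of $d$ follows by taking $J$ large and then $q$ small. Monotonicity in $d$ and continuity of $\varphi^{-1}$ extend it from a fine grid to $I$. □

### 3.2. Participation under the public counter

The following guarantee is uniform over distributions.

THEOREM 3.3. *For every $\gamma\in(0,\kappa)$ there are $m_0,\lambda_0>0$ with the following property. For any $F$, $N$ and $r$ such that $Nq(r)\ge m_0$ and*

$$\varepsilon\le(\kappa-\gamma)Nrq(r),$$

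*every agent with $r_i\ge r$ joins under the public counter, except with probability at most $e^{-\lambda_0Nq(r)}$.*

PROOF. Write $q=q(r)$ and $m=(\kappa-\gamma)Nq$, so that $\varepsilon\le rm$. Call an agent *willing* if $r_i\ge r$. For $k\ge m$ we always have $V(k,t)\le r$. We construct deadlines that ensure the same for smaller $k$. All asymptotics are as $m\to\infty$, uniformly in $q$ and in the state $(k,t)$.

Choose $h\in(0,1)$ with $(\kappa-\gamma)((1+h)T_h(1)+h)\le1-\gamma$, which is possible because $\kappa<1$. Choose $\lambda\in(0,1)$ with $\omega:=e^{-\lambda(1+h)}/(1-\lambda)<1$. Then choose $x_0\in(0,h)$ so small that

$$\frac{x_0}{1-\omega}+\frac1{1+h}\le1,\qquad\int_0^{x_0}\Big(1+h+\frac2\lambda\ln\frac1x\Big)dx\le h.$$

With $k_0=\lceil x_0m\rceil$, set

$$\tau_k=\begin{cases}(1+h)\,m\,T_h(1-k/m),&k_0\le k<m,\\ \tau_{k+1}+1+h+\frac2\lambda\ln\frac mk,&1\le k<k_0.\end{cases}$$

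The deadlines decrease by at least $1+h$ at each step, and $\tau_1\le(1-\gamma)Nq$.

We claim that, for large $m$, $V(k,t)\le r$ whenever $qt\ge\tau_k$. We use downward induction on $k$. Extend the remaining agents to an infinite independent sequence, and let $S_j/q$ be the position in it of the $j$th willing agent. Let $Z\sim\mathrm{Bin}(t,q)$ count the willing agents who actually remain. Let $\mathcal L$ be the event that $S_j>\tau_k-\tau_{k+j}$ for some $j$ with $k+j<m$.

Outside $\mathcal L$, all remaining willing agents join. Indeed, if the first $j-1$ have joined, the $j$th would be participant number $k'\ge k+j$. Then either $k'\ge m$, or she meets the deadline $\tau_{k+j}\ge\tau_{k'}$. Therefore

$$\frac{V(k,t)}r\le\frac mk\Pr[\mathcal L]+\mathbb E\Big[\mathbf 1_{\mathcal L^c}\frac m{k+Z}\Big].\tag{5}$$

Suppose first that $k\ge k_0$, and let $y=1-k/m$. Define $f^+(y)<f_h(y)$ by $\varphi(f^+(y))=(1+h/2)T_h'(y)$. For fixed $J$ and large $m$, uniform continuity of $T_h'$ on $[0,1-x_0]$ gives $\tau_k-\tau_{k+j}\ge j\varphi(f^+(y))$ for $j\le J$. Applying Lemma 3.2(2) to these $j$, and Lemma 3.2(1) with Markov's inequality to the others, we get

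$$\Pr[\mathcal L]\le f^+(y)+\omega^J/(1-\omega).$$

Since $\mathbb EZ\ge(1+h)mT_h(y)\ge hm$, we have $Z\ge mT_h(y)$ with probability $1-o(1)$. So (5) is at most

$$\Gamma(y,T_h(y),f^+(y))+\frac{\omega^J}{(1-\omega)x_0}+o(1).$$

By (4) and compactness, the first term is bounded away from $1$ on $[0,1-x_0]$. The sum is thus below $1$ when $J$, and then $m$, is large.

Now suppose that $k<k_0$. Lemma 3.2(1) gives $\Pr[\mathcal L]\le(k/m)^2/(1-\omega)$. Also $qt\ge\tau_{k_0}\ge(1+h)m$ for large $m$, so $\mathbb E[m/(1+Z)]\le m/(qt)\le1/(1+h)$. By the choice of $x_0$, (5) is at most $1$. This proves the claim.

Finally, measure $S_j$ from the start of the game. All willing agents join unless $S_j>Nq-\tau_j$ for some $j<m$. Since $Nq-\tau_j\ge\gamma Nq+(j-1)(1+h)$, Lemma 3.2(1) bounds the probability of this by $e^{\lambda(1+h)}e^{-\lambda\gamma Nq}/(1-\omega)$. □

Just above $\kappa$, the counter can fail completely.

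THEOREM 3.4. *For every $\gamma>0$ there is a smooth, strictly increasing $F$ on $[0,1]$ such that, for all large $N$ and all $\varepsilon\ge(\kappa+\gamma)RN$, nobody joins under the public counter.*

PROOF. Choose small $h,x_0>0$ with

$$T_h(1-x_0)-2h>\frac1{\kappa+\gamma/2}.\tag{6}$$

Define $y_0>0$ by $T_h(y_0)=2h$, and let $Y=[y_0,1-x_0]$. On $Y$ we have $f_h<1$. So by (4) and compactness, there is $\xi>0$ such that

$$\Gamma(y,T_h(y)-h,f)\ge1+\xi\quad\text{for all }y\in Y\text{ and }f\ge f_h(y)-\xi.\tag{7}$$

Apply Lemma 3.2(3) with error $\xi/2$ to an interval containing $T_h'(Y)$ in its interior. This gives $J$ and a parameter $q_0$.

Choose a smooth, strictly increasing $F$ with $q(\kappa q_0)=q_0$, placing almost all of this mass $q_0$ so close to $1$ that $(\kappa+\gamma)R\ge(\kappa+\gamma/2)q_0$. Call an agent *eligible* if $r_i\ge\kappa q_0$. Every loss is at least $\varepsilon/N>\kappa q_0$, so only eligible agents ever join.

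Put $m=\varepsilon$, which tends to infinity with $N$, and let $\tau_k=m(T_h(1-k/m)-2h)$ for $x_0m\le k\le m$. We claim that, for large $m$, $V(k,t)>1$ whenever $q_0t\le\tau_k$. We again use downward induction. The claim is vacuous when $\tau_k<0$, so we may assume $y=1-k/m\in Y$. In particular, $k+J\le m$.

Define $S_j$ and $Z$ as before, now for eligible agents. Let $\mathcal L$ be the event that $S_j>\tau_k-\tau_{k+j}$ for some $j\le J$. For such a $j$, any candidate to be participant number $k+j$ has $t'$ agents after her, with $q_0t'<\tau_{k+j}$. By the induction hypothesis, she declines. So $n<k+J$ on $\mathcal L$.

For $j\le J$ we have $\tau_k-\tau_{k+j}=j(T_h'(y)+o(1))$, and hence $\Pr[\mathcal L]\ge f_h(y)-\xi$. Moreover, $n\le k+Z$ always, and $Z\le m(T_h(y)-h)$ with probability $1-o(1)$. These estimates are uniform in $(k,t)$. By (7),

$$V(k,t)=\mathbb E[m/n]\ge\Gamma(y,T_h(y)-h,\Pr[\mathcal L])-o(1)>1,$$

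which proves the claim.

Let $k_0=\lceil x_0m\rceil$. By (6), $q_0N\le m/(\kappa+\gamma/2)<\tau_{k_0}$ for large $m$. So nobody would ever agree to be participant number $k_0$. A first participant therefore faces a loss of at least $m/k_0>1$, and nobody joins. □

### 3.3. How much must be revealed

We turn to private feedback. Let $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$.

THEOREM 3.5. *Every $\eta$-private protocol has a symmetric equilibrium in which*

$$\mathbb E[(1-W)n]\le e^{3\eta N}\,\frac{r_{\max}N^2}{\varepsilon H_N}.$$

*In particular, if $\varepsilon=cN$ and $\eta\le\frac{\ln\ln N}{4N}$, the expected number of agents whose data are used in this equilibrium is at most $(r_{\max}/c)\,N/(\ln N)^{1/4}$.*

PROOF. Let $\Lambda=e^{\eta N}$. Consider the protocol that ignores all decisions and draws $(W,\mathbf s)$ from $P(\cdot\mid\mathbf 0)$, and mark its quantities with a superscript $0$. Changing one coordinate at a time shows that $P(\cdot\mid\mathbf a)$ is within a factor $\Lambda$ of $P(\cdot\mid\mathbf 0)$. By (1), the same holds for the two laws of play, also when one agent is made to join. So (2) gives $\ell_\rho(s)\ge\Lambda^{-2}\ell^0_\rho(s)$. Note also that $\ell^0_\rho(s)$ is nonincreasing in $\rho$.

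Let $\bar\rho$ maximize over $[0,1]^S$ the Rosenthal-type potential [Rosenthal 1973]

$$\Phi(\rho)=\mathbb E^0_\rho\big[r_{\max}n-\Lambda^{-2}\varepsilon(1-W)H_n\big].$$

In this protocol the decisions are independent given the messages. Differentiating therefore gives

$$\frac{\partial\Phi}{\partial\rho(s)}=\Big(\sum_j{\Pr}^0[s_j=s]\Big)\big(r_{\max}-\Lambda^{-2}\ell^0_\rho(s)\big).$$

If $\bar\rho(s)<1$, this derivative is nonpositive at $\bar\rho$. For such $s$ and every $\rho\le\bar\rho$,

$$\ell_\rho(s)\ge\Lambda^{-2}\ell^0_\rho(s)\ge\Lambda^{-2}\ell^0_{\bar\rho}(s)\ge r_{\max},$$

and so $q(\ell_\rho(s))=0$. The continuous map $\rho\mapsto q(\ell_\rho)$ thus sends the box $\{0\le\rho\le\bar\rho\}$ to itself. By Brouwer's theorem, the box contains an equilibrium $\rho$ of the original protocol.

Since $\Phi(\bar\rho)\ge\Phi(0)=0$, we have $\mathbb E^0_{\bar\rho}[(1-W)H_n]\le\Lambda^2r_{\max}N/\varepsilon$. Using $n\le NH_n/H_N$, we conclude that

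$$\mathbb E_\rho[(1-W)n]\le\Lambda\,\mathbb E^0_{\bar\rho}[(1-W)n]\le\Lambda^3\frac{r_{\max}N^2}{\varepsilon H_N}.\qquad\square$$

The proof uses only (1) and Definition 2.1. It therefore also applies to an analyst who may cancel *because* turnout is low, provided that this decision and the messages are jointly $\eta$-private.

### 3.4. A protocol that reveals no more

THEOREM 3.6. *Fix $F$, a requirement $r$, a constant $0<c<rq(r)$, and $\gamma\in(0,1)$. There are $C$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $\delta\in(0,1)$. At precision $\varepsilon=cN$, there is a $(C\ln\ln N/N)$-private protocol with $\Pr[W=1]=\delta$ whose every symmetric equilibrium satisfies*

$$\Pr\big[n\ge(1-\gamma)Nq(r)\ \big|\ W=0\big]\ge1-\gamma.$$

We first describe the idea. The analyst picks a random *level*, and usually gives most agents a ticket labeled with that level. Suppose that tickets with labels below $x$ are accepted, but those labeled $x$ are not. Runs at lower levels are then safe, and can hand out a few tickets labeled $x$. If somewhat more than $\log N$ levels do so, the holder of such a ticket becomes confident enough to join.

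The difficulty is that these levels must all find $x$. Scanning the labels one at a time would take about $\log N$ measurements, and we can afford only $O(\log\log N)$. We therefore add rare *relay* runs, which make certain other messages safe or unsafe according to the binary digits of $x$. In equilibrium, agents respond to these messages accordingly, so the remaining runs can learn each digit with one measurement.

**Parameters.** Write $q=q(r)$ and $\sigma=(r-c/q)/2$. Choose $0<\beta\le\min(\gamma/3,1/8)$ such that

$$\frac c{(1-2\beta)^2q}\le r-\sigma,\qquad\frac c{3\beta}\ge2r_{\max}.$$

Let $\bar L=2c/(\beta q)$. Choose $0<\mu\le\gamma/2$ with $2\mu c/q\le\sigma/4$, and $0<p\le1/8$ with $3p\bar L\le\sigma$. Let $\alpha=p\mu\beta/2$. These constants depend on neither $N$ nor $\delta$. Set

$$D=\lceil3\ln\ln N\rceil,\quad K=2^D,\quad M=\lceil K^2/\delta\rceil,\quad B=\lfloor\beta N\rfloor,\quad B'=\lfloor\alpha N/D\rfloor.$$

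For an integer $x$, let $x_1,\dots,x_D$ be the binary digits of $x\bmod K$.

**Messages and measurements.** A *ticket* $(x,u)$ has a label $x\in\{1,\dots,M+K\}$ and a rank $u\in\{1,\dots,N\}$. Ranks are always drawn independently, either uniformly or *harmonically*, that is, with probabilities $1/(uH_N)$. A *flag* $[x,b]$ has a label $x\le M+1$ and an index $b\le D$.

To *measure a flag*, the analyst sends it to the next $B'$ agents. To *measure a label*, he sends them tickets with that label and uniform ranks. In either case he adds $\mathrm{Laplace}(1/\eta)$ noise to the number who join. The result is *high* if it is at least $(1-\beta)qB'$, and *low* otherwise. We take

$$\eta=\frac{2\ln(2/p)}{\beta qB'}=O\Big(\frac{\ln\ln N}N\Big).$$

The noise exceeds $\beta qB'/2$ in absolute value with probability $p/2$, and the sampling error does so with probability $o(1)$. Thus, for large $N$, an acceptance rate of at least $q$ measures high with probability at least $1-p$. Likewise, a rate of at most $(1-2\beta)q$ measures low with probability at least $1-p$.

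**The protocol.** With probability $\delta$ the run is a *launch*. Then $W=1$, and every agent receives a ticket with a uniform label in $\{1,\dots,K\}$ and a harmonic rank.

Otherwise $W=0$, and the analyst draws a level $\theta$ uniformly from $\{1,\dots,M\}$. Each level has overall probability $\pi=(1-\delta)/M$. He then performs one of the following runs.

*Main run* (probability $1-\mu$).

(1) Measure the flags $[\theta,1],\dots,[\theta,D]$, reading high as $0$ and low as $1$. Let $\hat x$ be the unique label in $\{\theta+1,\dots,\theta+K\}$ with these digits.

(2) Send the next $B$ agents tickets with label $\hat x$ and harmonic ranks.

(3) Send all remaining agents tickets with label $\theta$ and uniform ranks.

*Relay run for digit $b$* (probability $\mu/D$ for each $b$).

(1) Measure the label $\theta+1$, and then the flag $[\theta+1,b]$. If the label measures low, let $v=(\theta+1)_b$. Otherwise let $v$ be the digit read from the flag.

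(2) Send the next $B$ agents the flag $[\theta,b]$.

(3) If $v=0$, send all remaining agents tickets with label $\theta$ and uniform ranks. If $v=1$, send such tickets to only $B$ more agents and invite nobody else.

Given the type of run, the measurements use fixed disjoint sets of positions, and the messages depend on the decisions only through the noisy counts. The protocol is therefore $\eta$-private, by the Laplace mechanism [Dwork et al. 2006].

Call the recipients in step (3) the *closing block*. A relay run with $v=1$ is *short*, and all other main and relay runs are *long*. Fix a symmetric equilibrium $\rho$, and let

$$g(x)=\frac1N\sum_u\rho(x,u)$$

be the acceptance rate of label $x$. From here on $N$ is large, in a sense that does not depend on $\delta$ or $\rho$.

LEMMA 3.7. *Consider an invited agent who joins in a run at level $\theta$. Condition on her message and on the history before the closing block, and let $m$ be the size of that block.*

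(1) *Her expected loss is at most $\varepsilon\min\{1,1/(mg(\theta))\}$.*

(2) *If $g(\theta)\ge(1-2\beta)q$, her expected loss is at most $\bar L$, and in a long run it is at most $r-\sigma$.*

(3) *In a short run her loss is at least $2r_{\max}$.*

PROOF. At least $m-1$ other agents join independently with probability $g(\theta)$, and $\mathbb E[1/(1+\mathrm{Bin}(m-1,g))]\le1/(mg)$. This gives the first part. The second follows because $m\ge B$ always, and $m\ge(1-2\beta)N$ in a long run. For the third, a short run invites only $2B'+2B\le3\beta N$ agents. □

The next lemma shows that the flags spell out the first label whose acceptance rate is too low.

LEMMA 3.8. *Let $x\le M$. Suppose that $g(y)\ge q$ for all $1\le y<x$, and that $g(x)<(1-2\beta)q$. Then for all $1\le y<x$ and all $b$, we have $\rho[y,b]\ge q$ if $x_b=0$, and $\rho[y,b]=0$ if $x_b=1$.*

PROOF. We use downward induction on $y$. First we show that the relay run for digit $b$ at level $y$ computes $v=x_b$ with probability at least $1-2p$. If $y=x-1$, this is because label $x$ measures low with probability at least $1-p$. If $y<x-1$, then label $y+1$ measures high with probability at least $1-p$. By the induction hypothesis, the flag $[y+1,b]$ is also read as $x_b$ with probability at least $1-p$.

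Step (2) of this relay run contributes $\pi\mu B/D$ to the expected number of copies of $[y,b]$. The only other copies occur in measurements, by the main run at level $y$ and by the relay run for digit $b$ at level $y-1$, if that level exists. These contribute at most $\pi B'\le p\,\pi\mu B/D$.

So a recipient of $[y,b]$ assigns probability at least $1-3p$ to being in step (2) of a relay run at level $y$ with $v=x_b$. In that event, $v$ was fixed before her decision. In every event her level is $y$ or $y-1$, so Lemma 3.7(2) applies.

If $x_b=0$, it follows that $\ell_\rho[y,b]\le r-\sigma+3p\bar L\le r$. If $x_b=1$, Lemma 3.7(3) gives $\ell_\rho[y,b]\ge(1-3p)\,2r_{\max}>r_{\max}$. □

PROOF OF THEOREM 3.6. We show that $g(x)\ge q$ for every $x\le M$. Suppose not. Let $x$ be the least label with $g(x)<q$, and write $g=g(x)$. Define

$$X_u=\sum_j\mathbb E_{\rho,j}\big[\mathbf 1\{s_j=(x,u)\}(L_j-r)\big].$$

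By (2), $X_u\le0$ implies $\rho(x,u)\ge q$. The ticket $(x,u)$ has four possible sources.

(a) The launch. Losses are zero, so the contribution to $X_u$ is nonpositive.

(b) Step (2) of main runs at levels below $x$. Expected losses are at most $r-\sigma$ by Lemma 3.7(2), so the contribution is nonpositive.

(c) Measurements in relay runs at level $x-1$. The contribution is at most $\pi\mu(B'/N)\bar L=o(\pi)$.

(d) Closing blocks at level $x$.

*Label $x$ must fail by a margin.* Suppose that $g\ge(1-2\beta)q$, so that Lemma 3.7(2) applies to source (d). Main runs then contribute at most $-\pi(1-\mu)(1-2\beta)\sigma\le-3\pi\sigma/8$. Long relay runs contribute at most $0$. Short runs contribute at most $\pi\mu\beta\bar L\le\pi\sigma/4$. Hence $X_u<0$ for every $u$, and $g\ge q$, a contradiction. So $g<(1-2\beta)q$, and Lemma 3.8 applies.

*Many tickets labeled $x$ are safe.* Put

$$A=\frac{\sigma\beta(3/2)^D}{4H_N}.$$

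Since $3\ln(3/2)>1$, we have $A\to\infty$. We claim that sources (a) and (b) together contribute at most $-\pi AN/u$ to $X_u$.

If $x>K$, consider the $K$ levels $x-K,\dots,x-1$. By Lemma 3.8, a main run at any of them obtains $\hat x=x$ with probability at least $(1-p)^D\ge(3/4)^D$. Source (b) therefore contributes at most

$$-K\,\pi(1-\mu)\Big(\frac34\Big)^D\frac{B}{uH_N}\,\sigma\le-\frac{\pi AN}u.$$

If $x\le K$, source (a) contributes $-r\delta N/(KuH_N)$. This is also at most $-\pi AN/u$, because $\delta/K\ge K/M\ge K\pi$.

*The safe tickets outweigh the others.* By Lemma 3.7(1), a closing block of size $m$ at level $x$ contributes, conditionally, at most

$$\frac mN\,\varepsilon\min\Big\{1,\frac1{mg}\Big\}\le\frac{cN}{\max\{1,Ng\}}.$$

The right side is at least $c$, so doubling it absorbs source (c). Altogether,

$$\frac{X_u}{\pi N}\le\frac{2c}{\max\{1,Ng\}}-\frac Au.$$

Thus $\rho(x,u)\ge q$ for every rank $u\le U:=\frac A{2c}\max\{1,Ng\}$. If $U\ge N$, then $g\ge q$, contrary to the choice of $x$. Otherwise, once $A>4c/q$,

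$$Ng\ge q\lfloor U\rfloor\ge\frac{qA}{4c}\max\{1,Ng\}>Ng,$$

which is again a contradiction.

So $g(\theta)\ge q$ at every level. Given $W=0$, the run is a main run with probability $1-\mu\ge1-\gamma/2$. Its closing block contains at least $(1-2\beta)N$ agents, each joining independently with probability at least $q$. With probability $1-o(1)$, at least $(1-3\beta)Nq\ge(1-\gamma)Nq$ of them join. □

## 4. FURTHER DIRECTIONS

At any precision $cN$ with $0<c<R$, Theorems 3.5 and 3.6 show that the privacy parameter needed to guarantee linear participation in all symmetric equilibria is of order $\log\log N/N$. For comparison, each participant's loss from the computation itself is of constant order. We close with questions about the assumptions behind this result.

### 4.1. Public messages

Our protocol needs a secret order, and needs agents not to compare their messages. The counter needs neither, but it discloses every decision and can lose a factor $\kappa$ in precision. We do not know what precision can be guaranteed by a single public stream of differentially private announcements.

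### 4.2. Weaker assumptions on agents

Theorem 3.6 uses symmetry to infer the behavior of the population from a sample, and uses equilibrium beliefs to pass digits between levels. It would be interesting to know whether the same $\eta$ suffices for asymmetric equilibria, or for agents who learn their strategies over time. The protocol also relies on rare short runs, in which participants lose more privacy than they would accept with hindsight. We do not know whether such runs can be avoided at the optimal $\eta$.

### 4.3. Exact constants

The constant $\kappa$ is a worst case over distributions. The exact threshold of the public counter for a given $F$ remains open, as does the leading constant in $\Theta(\log\log N/N)$.
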